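# Markov Policies for Probabilistic Goals: An Approximation Scheme with Nearly Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic goal Markov decision process asks for the policy most likely to reach a target reward. We study Markov policies, which do not observe the accumulated reward, when transitions are deterministic and rewards are random. This is the classical problem of choosing the route most likely to arrive on time. Earlier approximation schemes for general distributions relax the target. We give one that keeps the target exact, allows arbitrary finite reward distributions, and loses at most $\epsilon$ in probability. It runs in time $N^{\tilde O(1/\epsilon)}$ on inputs of length $N$. Under the Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors. The scheme extends to chance constraints.

## 1 Introduction

In a Markov Decision Process (MDP), the total reward $X_\pi$ of a policy $\pi$ is a random variable. [Xu and Mannor, 2011] proposed to maximize $\Pr(X_\pi\ge V)$ for a given target $V$, and solved this *probabilistic goal MDP* in pseudo-polynomial time by adding the accumulated reward to the state. The resulting policy must observe that reward as it runs. For Markov policies, which do not, their paper has a hardness theorem and no algorithm.

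We determine how well the best Markov policy can be approximated in the setting of their first motivating example, a drive to the airport. There transitions are deterministic and rewards are random, so a Markov policy is a route chosen before departure.

The route problem goes back to [Frank, 1969]. For Gaussian links, [Nikolova *et al.*, 2006] give an exact quasi-polynomial algorithm when some route meets the deadline on average, and they treat several other parametric families. For general distributions, exact methods search among routes without a polynomial time bound [Nie and Wu, 2009; Niknami and Samaranayake, 2016].

The closest results are [Li and Deshpande, 2011] and [Li and Yuan, 2013]. For nonnegative travel times and deadline $D$, they find in time $N^{\mathrm{poly}(1/\epsilon)}$ a route whose probability of arriving by $(1+\epsilon)D$ is at least the optimum for $D$, minus $\epsilon$. Schemes with an exact threshold are known for related allocation and knapsack problems, under restrictions such as Bernoulli laws, a common small support, or hypercontractivity [Daskalakis *et al.*, 2014; De, 2018].

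To our knowledge, no approximation scheme with an exact target was known for routes with general distributions. Writing $\tilde O(1/\epsilon)$ for $O(\epsilon^{-1}\log^{C}(2/\epsilon))$ with an absolute constant $C$, our results are as follows.

1. We find a route whose probability of reaching the exact target is within $\epsilon$ of optimal, in time $N^{\tilde O(1/\epsilon)}$. Rewards are given in binary and may have either sign.
2. In the same time we compute a single list of routes that contains such a route for every target.
3. We show that the exponent is optimal up to logarithmic factors under the Exponential Time Hypothesis (ETH), even with one state. Unless P = NP, there is also no fully polynomial scheme and no pseudo-polynomial algorithm.
4. We extend the scheme to chance constrained MDPs.

The airport example shows why the exact target matters. Suppose one route catches the plane with probability $0.9$, and another always arrives a minute late. A guarantee that stretches the deadline by a minute allows the second route as the answer. Ruling this out means controlling atoms of the total reward, whose positions depend on arithmetic relations among the links. We show that $\tilde O(1/\epsilon)$ additive statistics of a route suffice for this.

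## 2 Setup

We use the model of [Xu and Mannor, 2011]. An MDP consists of:

- a finite horizon $T$, a finite state set with initial state $s_0$, and finite action sets;
- a finite set $\mathcal R$ of reward values, with $K=\max_{r\in\mathcal R}|r|$;
- transition probabilities $p_t(s'|s,a)$ and reward distributions $g_t(r|s,a)$.

All data are rational and are listed in binary for each stage. The input length is $N\ge T$. After clearing denominators we assume $\mathcal R\subset\mathbb Z$. Action sets may depend on the stage, since actions can be duplicated.

We write $\Pi^{t,s}$ for the deterministic policies that depend only on the stage and the state. Unless stated otherwise, **transitions are deterministic**.

**Problem 1 (Approximate probabilistic goal).** *Given $V$ and $\epsilon\in(0,1/2)$, find $\pi\in\Pi^{t,s}$ such that*
$$\Pr(X_\pi\ge V)\ \ge\ \max_{\pi'\in\Pi^{t,s}}\Pr(X_{\pi'}\ge V)-\epsilon .$$

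## 3 Markov policies and routes

Form a layered graph with a vertex for each pair $(t,s)$ and an arc for each triple $e=(t,s,a)$. Arc $e$ carries an independent reward $X_e$ with law $F_e=g_t(\cdot|s,a)$. A *route* is a path of $T$ arcs from the initial vertex. Each policy in $\Pi^{t,s}$ follows one route $P$ and earns $X_P=\sum_{e\in P}X_e$, and every route arises in this way. Randomized Markov policies do no better [Xu and Mannor, 2011, Theorem 1].

This covers road networks with cycles and independent nonnegative travel times. Negate the times, add a loop of reward zero at the destination, and unroll the network, keeping only vertices that lead to the destination. A route is then a walk whose repeated links are sampled afresh. Deleting its cycles gives a simple path that is at least as likely to be on time.

A given route can be evaluated approximately by a standard compression argument.

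**Lemma 1.** *Given $P$ and $V$, one can estimate $\Pr(X_P\ge V)$ within $\epsilon$ in time polynomial in $N$ and $1/\epsilon$.*

*Proof.* Convolve the laws one at a time. After each step, replace the current law by $\lceil T/\epsilon\rceil$ equally weighted quantiles. This changes its distribution function by at most $\epsilon/T$, and later convolutions do not increase that error. □

## 4 Complexity

In this section we show how the running time must depend on $\epsilon$.

A 2-CSP has variables with labels in $\{1,\dots,n\}$ and $m$ constraints, each listing the allowed label pairs for two variables. The *$\gamma$-gap problem* is to distinguish satisfiable instances from those in which every labeling violates at least $\gamma m$ constraints. We use two published results.

- For some constant $\gamma>0$, the gap problem is NP-hard. This is the PCP theorem; see [Dinur, 2007].
- Assume ETH, which says that 3-SAT requires exponential time. Then there are constants $\gamma,\zeta>0$ such that the gap problem with $k$ variables and $O(k)$ constraints cannot be solved in time $f(k)\,n^{k/\log^\zeta k}$, for any computable $f$ [Bafna *et al.*, 2025].

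**Theorem 1.** *The following hold even for MDPs with one state.*

*(a) Unless P = NP, Problem 1 cannot be solved in time polynomial in $N$, $K$ and $1/\epsilon$.*

*(b) Under ETH, there is a constant $c$ such that no algorithm solves Problem 1, for all small $\epsilon$, in time $f(\epsilon)\,N^{1/(\epsilon\log^c(1/\epsilon))}$ with $f$ computable.*

*Proof.* Take a gap instance. We may assume that every variable occurs in a constraint and every constraint allows some pair. An *incidence* is a constraint together with one of its two variables. Number the incidences $1,\dots,2m$, and give incidence $i$ the two *slots* $2i-1$ and $2i$.

The MDP has one stage per variable, where the action is a label, and one stage per constraint, where the action is an allowed pair. For a slot $j$, let $a_j$ be the label chosen at the stage of its variable. Let $b_j$ be the label given to that variable at the stage of its constraint. Put
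$$\theta=\gamma/32,\qquad W=Tn+1,\qquad V=0,\qquad \epsilon=\theta^3/(4m).$$

Each stage *fires* at most one of its slots, each with probability $\theta/(4m)$, and pays zero if none fires. A variable stage firing $j$ pays $jW+(-1)^ja_j$. A constraint stage firing $j$ pays $-jW-(-1)^jb_j$.

Let $S$ be the signed sum of the fired slot numbers. Its law does not depend on the policy. If $S\ne0$, the total reward has the sign of $S$. Hence the success probability is $\alpha_0=\Pr(S\ge0)$ minus the probability of failing while $S=0$. Such a failure needs at least two firings.

There are $8m$ signed slots, so at most $(8m)^{r-1}/r!$ sets of $r$ signed slots sum to zero. The probability that $S=0$ with three or more firings is therefore at most
$$\sum_{r\ge3}\frac{(8m)^{r-1}}{r!}\Big(\frac{\theta}{4m}\Big)^r\le\frac{\theta^3e^{2\theta}}{6m}\le\epsilon .$$

With exactly two firings, $S=0$ means that both stages of some slot $j$ fire it. For each $j$, this event has probability at least
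$$(\theta/4m)^2(1-2\theta)\ge\theta^2/(32m^2),$$
and the total reward on it is $(-1)^j(a_j-b_j)$. If the labels at an incidence agree, both its slots succeed. Otherwise exactly one fails.

A satisfying labeling thus gives success probability at least $\alpha_0-\epsilon$. If the labels at the variable stages violate at least $\gamma m$ constraints, then at least $\gamma m$ incidences disagree. The success probability is then at most
$$\alpha_0-\gamma\theta^2/(32m)=\alpha_0-4\epsilon .$$
So on a satisfiable instance, a solution of Problem 1 violates fewer than $\gamma m$ constraints. Counting its violations solves the gap problem.

Both $N$ and $K$ are $(mn)^{O(1)}$, and $1/\epsilon=\Theta(m)$. This proves (a), and proves (b) with $c=\zeta+1$. □

**Remark.** With random transitions, the same construction gives NP-hardness for a fixed $\epsilon$ and $T=4$. Move first to a state for a variable, chosen in proportion to its number of slots. After label $a$ is chosen, move to a state $(j,a)$ for a uniform slot $j$ of that variable. Pay $jW+(-1)^ja$ and move to a state for the constraint of $j$. There a pair is chosen, and the reward is $-j'W-(-1)^{j'}b_{j'}$ for a uniform slot $j'$ of that constraint. Each disagreeing incidence costs exactly $1/(16m)$, so the gap is $\gamma/16$. The assumption on transitions therefore cannot be dropped.

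## 5 An approximation scheme

**Theorem 2.** *In time $N^{\tilde O(1/\epsilon)}$, a deterministic algorithm computes a list of routes with the following property. For every route $P^*$, the list contains a route $P$ such that*
$$\Pr(X_P\ge V)\ge\Pr(X_{P^*}\ge V)-\epsilon\qquad\text{for all }V\in\mathbb R .$$
*Consequently, Problem 1 can be solved in time $N^{\tilde O(1/\epsilon)}$.*

The second claim follows by running the algorithm and Lemma 1 with accuracy $\epsilon/3$, and taking the best estimate. Integrating over level sets also shows that the list contains an $\epsilon$-optimal route for every nondecreasing utility with values in $[0,1]$, continuous or not.

As in [Li and Yuan, 2013], we guess a few arcs and match additive statistics of the others by dynamic programming. The difficulty is to find few enough statistics that control an exact threshold. We take them from the convolution logarithm of the law of a route. This logarithm need not exist as a measure, but it exists as an operator on a space of functions adapted to $P^*$.

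Several ingredients are classical. Section 5.1 uses the level sets of [Halász, 1977], the dual counting of [Nguyen and Vu, 2011], and greedy generators as in [Arak and Zaitsev, 1988; Tao and Vu, 2009]. Truncating a convolution logarithm is the idea behind signed compound Poisson approximation [Presman, 1983]. Small Fourier support was used to construct covers for sums of bounded integer variables in [Diakonikolas *et al.*, 2016].

### 5.1 Concentrated sums

In this subsection rewards may be real. Let $\ell$ be an integer exceeding a large absolute constant, and put $\delta=2^{-\ell}$. The symbols $C$, $c$ and $O(\cdot)$ refer to absolute constants.

Products of measures or integrable functions denote convolution. Pointwise products of functions are written with a dot. We write $[x]$ for the unit mass at $x$, and $1=[0]$. For a signed measure $\mu$, let $\|\mu\|_1$ be its total variation norm, and put
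$$\hat\mu(t)=\int e^{itx}d\mu,\qquad \|\mu\|_{\rm Kol}=\sup_y|\mu((-\infty,y])|,\qquad w(\mu)=\int\min(x^2,1)\,d|\mu| .$$
We have $\|\mu\|_{\rm Kol}\le\|\mu\|_1$, and
$$\|\mu\mu'\|_{\rm Kol}\le\|\mu\|_1\|\mu'\|_{\rm Kol},\qquad w(\mu\mu')\le2w(\mu)\|\mu'\|_1+2\|\mu\|_1w(\mu').\tag{1}$$

A *cell* is an interval $J_z=[z-\frac12,z+\frac12)$ with $z\in\mathbb Z$. For a closed set $\Gamma$, let $\mathcal B(\Gamma)$ be the Banach space of functions in $L^1(\mathbb R)$ whose Fourier transform vanishes outside $\Gamma$. It is closed under convolution with finite measures. Let $\varphi$ be the Fejér probability density with $\hat\varphi(t)=\max(1-2|t|,0)$.

For a probability law $F$, put $Q(F)=\sup_xF([x,x+1])$. We use three standard inequalities:

- $Q(F)\le C\int_{-1}^1|\hat F(t)|\,dt$ [Esseen, 1966];
- Bernstein's inequality, $\|h'\|_1\le\|h\|_1$ for $h\in\mathcal B([-1,1])$;
- the smoothing inequality for probability laws,
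$$\|F-F'\|_{\rm Kol}\le2\|\varphi(F-F')\|_{\rm Kol}+CQ(F').\tag{2}$$

To verify (2), choose $a$ with $\int_{-a}^a\varphi\ge3/4$, and let $\Delta$ be the left side. Next to a point where $\Delta$ is nearly attained, monotonicity gives an interval of length $2a$ on which the difference of the distribution functions, suitably signed, drops by at most $(2a+1)Q(F')$. At the midpoint, the smoothed difference is at least $\Delta/2-(2a+1)Q(F')$, up to an arbitrarily small error.

For a route $P$, let $F_P$ be the law of $X_P$. Let $\nu_e$ be the law of $X_e-X_e'$, where $X_e'$ is an independent copy, and put $\nu_P=\sum_{e\in P}\nu_e$. Define
$$\psi_P(t)=\sum_{e\in P}\big(1-|\hat F_e(t)|^2\big)=\int(1-\cos tx)\,d\nu_P .$$
Then $|\hat F_P|\le e^{-\psi_P/2}$. The function $\sqrt{\psi_P}$ is even and subadditive, because $\sqrt{2\psi_P(t)}$ is the norm of $e^{itx}-1$ in $L^2(\nu_P)$.

Let $\langle u\rangle$ be the distance from $u$ to $2\pi\mathbb Z$, so that $2\langle u\rangle^2/\pi^2\le1-\cos u\le\langle u\rangle^2/2$. Put
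$$\Gamma_P(R)=\{t\in[-1,1]:\psi_P(t)\le R^2\},\qquad |x|_R=\max_{t\in\Gamma_P(R)}\langle tx\rangle .$$
The quantity $|x|_R$ is subadditive in $x$, nondecreasing in $R$, and at most $\min(|x|,\pi)$.

For $\ell\le R\le\ell^8$, call $P$ *$R$-concentrated* if $\operatorname{vol}\Gamma_P(R)\ge c_0\delta$. Esseen's inequality gives $Q(F_P)\le C(\operatorname{vol}\Gamma_P(\ell)+2e^{-\ell^2/2})$. We can therefore fix the absolute constant $c_0>0$ so that
$$Q(F_P)\ge\delta\quad\Longrightarrow\quad P\text{ is $R$-concentrated for all }\ell\le R\le\ell^8.\tag{3}$$
For the rest of this subsection we drop the subscript $P$ from $\nu$, $\psi$ and $\Gamma$.

**Lemma 2.** *Let $P$ be $R$-concentrated.*

*(a) $\int|x|_R^2\,d\nu\le CR^2\ell^2$.*

*(b) $w(\nu)\le CR^2/\delta^2$.*

*(c) For $a\le1$, the set $\{x:|x|_R\le a\}$ meets at most $C/\delta$ cells, and meets each in an interval.*

*(d) There is $\kappa\in L^1$ with $\|\kappa\|_1\le2$ such that $\hat\kappa=1$ on $\Gamma(R)$, and $\hat\kappa(t)=0$ whenever $\sqrt{\psi(t)}>5\ell R$.*

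*Proof.* Write $\Gamma=\Gamma(R)$ and $\omega(t)=\sqrt{\psi(t)}/R+|t|$. The function $\omega$ is even and subadditive, and $\omega\le2$ on $\Gamma$.

(a) Draw $t\in\mathbb R$ with density proportional to $e^{-\omega(t)}$. Since $\int e^{-\omega}\ge c\delta$ and $\int e^{-\omega/2}\le4$, we have $\mathbb E e^{\omega(t)/2}\le C/\delta$. Markov's inequality then gives $\mathbb E\,\omega(t)^2\le C\ell^2$.

Translation by any $t_0\in\Gamma$ changes the density by a factor of at most $e^2$. Square the inequality $\langle t_0x\rangle\le\langle(t+t_0)x\rangle+\langle tx\rangle$, average over $t$, and maximize over $t_0$. This gives
$$|x|_R^2\le2(e^2+1)\,\mathbb E\langle tx\rangle^2\le C\,\mathbb E(1-\cos tx).$$
Hence $\int|x|_R^2\,d\nu\le C\,\mathbb E\psi(t)\le CR^2\ell^2$.

(b) Put $b=\operatorname{vol}\Gamma/8$. For $x\ne0$, the points $t\in[-1,1]$ with $\langle tx\rangle\le b\min(|x|,1)$ have measure at most $4b$, which is half the measure of $\Gamma$. So the average of $1-\cos tx$ over $\Gamma$ is at least $cb^2\min(x^2,1)$. Integrating against $\nu$ gives $R^2\ge cb^2w(\nu)$.

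(c) If $y$ is within $1/4$ of the set, then $|y|_R\le5/4$, so $\int_\Gamma\cos(ty)\,dt\ge0.3\operatorname{vol}\Gamma$. By Plancherel's theorem, such $y$ have total measure at most $C/\operatorname{vol}\Gamma$. Each cell meeting the set contributes at least $1/4$ to this measure, which gives the count.

Now let $x,x'$ be points of the set in one cell, and let $t\in\Gamma$. Since $|tx-tx'|<1$, the numbers $tx$ and $tx'$ are within $a$ of the same multiple of $2\pi$. So is every number between them.

(d) Put $B_j=\{t:\omega(t)\le2j\}$. Then $\operatorname{vol}B_1\ge c_0\delta$ and $\operatorname{vol}B_j\le4j$, so some $1\le j\le\ell$ has $\operatorname{vol}B_{j+1}\le4\operatorname{vol}B_j$. As in [Rudin, 1962, Section 2.6], define
$$\hat\kappa=(\mathbf 1_{B_{j+1}}*\mathbf 1_{B_j})/\operatorname{vol}B_j .$$
This equals $1$ on $B_1\supseteq\Gamma$ and vanishes outside $B_{2j+1}$. By Cauchy–Schwarz and Plancherel, $\|\kappa\|_1\le(\operatorname{vol}B_{j+1}/\operatorname{vol}B_j)^{1/2}\le2$. □

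The transform $\hat F_P$ is small wherever $\psi$ is large. The next lemma turns this into an $L^1$ estimate that depends on neither the horizon nor the size of the rewards.

**Lemma 3.** *If $P$ is $R$-concentrated, then $\varphi F_P$ is within $3\delta$ in $L^1$ of a function in $\mathcal B(\Gamma(2R\ell^3))$.*

*Proof.* **Generators.** Let $E=\{x:|x|_R\le1/(2\ell)\}$. Take a longest sequence $u_1,\dots,u_r\in E$ whose $2^r$ subset sums are pairwise at least $1$ apart. We have $r<2\ell$. Otherwise the subset sums of $2\ell$ terms would satisfy $|x|_R\le1$ and occupy $\delta^{-2}$ cells, contrary to Lemma 2(c). By maximality, every $x\in E$ has the form
$$x=\sum_jn_ju_j+\xi,\qquad n_j\in\{-1,0,1\},\quad|\xi|<1.\tag{4}$$

Partition $\Gamma(R)$ into at most $(8/\delta^2)^{2\ell}$ measurable sets, on each of which $t$ and every $tu_j\bmod2\pi$ vary by at most $\delta^2$. One part $\Theta$ has measure at least $e^{-C\ell^2}$. By (4) and the bound $\langle tx\rangle\le|tx|$,
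$$\langle tx\rangle\le4\ell\delta^2\min(|x|,1)\qquad(t\in\Theta-\Theta,\ x\in E-E).\tag{5}$$

**Conditioning.** For each $e\in P$, choose $a_e$ so that $q_e=\Pr(X_e-a_e\notin E)$ is at most $\nu_e(\mathbb R\setminus E)$. This is possible by averaging over $X_e'$. Lemma 2(a) gives
$$\lambda:=\sum_eq_e\le CR^2\ell^4.$$
Let $I$ be the random set of arcs for which $q_e>1/2$ or $X_e-a_e\notin E$. At most $2\lambda$ arcs have $q_e>1/2$, so independence gives $\mathbb Ee^{|I|/2}\le e^{2\lambda}$.

Condition on $I$ and on the rewards of its arcs. The other rewards remain independent. Their laws $F_e'$ are supported on $a_e+E$ and satisfy $F_e'\le2F_e$ and $\|F_e'-F_e\|_1\le2q_e$. Let $f$ be the conditional law of $X_P$, convolved with $\varphi$. Thus $\mathbb Ef=\varphi F_P$, and
$$|\hat f(t)|\le\exp\big(-\psi(t)/2+|I|/2+2\lambda\big).\tag{6}$$
For $t\in\Theta-\Theta$, (5) and Lemma 2(b) give
$$\sum_{e\notin I}\big(1-|\hat F_e'(t)|^2\big)\le32\ell^2\delta^4w(\nu)\le\delta .$$
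Such $t$ also satisfy $|t|\le\delta^2$, so $|\hat f(t)|^2\ge1-2\delta$.

**Cutoff.** For $y\in\mathbb R$, put
$$\chi_y(x)=\Big|\frac1{\operatorname{vol}\Theta}\int_\Theta e^{it(x-y)}dt\Big|^2 .$$
Then $0\le\chi_y\le1$ and $\|\chi_y\|_1=2\pi/\operatorname{vol}\Theta\le e^{C\ell^2}$. The transform of $\chi_y$ is supported where $|t|\le\delta^2$ and $\sqrt{\psi(t)}\le2R$.

If $x$ and $y$ are drawn independently from $f$, the mean of $\chi_y(x)$ is the average of $|\hat f(t-t')|^2$ over $t,t'\in\Theta$. Hence some $y$ satisfies $\|f\cdot(1-\chi_y)\|_1\le2\delta$.

Let $f_0$ be the inverse transform of the restriction of $\hat f$ to $\Gamma(R\ell^3)$. Since $\hat f$ vanishes outside $[-\frac12,\frac12]$ and $\sqrt\psi$ is subadditive, $\chi_y\cdot f_0\in\mathcal B(\Gamma(2R\ell^3))$. By (6),
$$\|f-\chi_y\cdot f_0\|_1\le2\delta+\|\chi_y\|_1\|f-f_0\|_\infty\le2\delta+\exp\big(C\ell^2-R^2\ell^6/2+|I|/2+2\lambda\big).$$
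The last term has mean at most $\exp(C\ell^2-R^2\ell^6/2+4\lambda)\le\delta$. Averaging over the finitely many conditionings proves the lemma. □

We also need to know when a measure acts weakly on these spaces.

**Lemma 4.** *(a) For $h\in\mathcal B(\Gamma(R))$, we have $\|([x]-1)h\|_1\le C|x|_R\|h\|_1$.*

*(b) Let $\mu$ be a finite signed measure supported on a finite family $\mathcal J$ of cells. Suppose $|\int_{J_z}(x-z)^jd\mu|\le\eta$ for all $J_z\in\mathcal J$ and $0\le j\le\ell$. Put $b=3|\mathcal J|\eta+w(\mu)/\ell!$. Then $|\hat\mu|\le b$ on $[-1,1]$, and $\|\mu h\|_1\le b\|h\|_1$ for $h\in\mathcal B([-1,1])$.*

*Proof.* (a) Put $a=|x|_R$. The cases $a=0$ and $a>1$ are immediate. Otherwise multiply $e^{iu}-1$ by the trapezoid function that equals $1$ on $[-a,a]$ and vanishes outside $[-2a,2a]$. Extend the result from $[-\pi,\pi]$ to a periodic function $\phi(u)=\sum_j\phi_je^{iju}$.

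Over one period, $\|\phi\|_2\le Ca^{3/2}$ and $\|\phi'\|_2\le Ca^{1/2}$. Therefore
$$\sum_j|\phi_j|\le\Big(\sum_j(1+a^2j^2)|\phi_j|^2\Big)^{1/2}\Big(\sum_j\frac1{1+a^2j^2}\Big)^{1/2}\le Ca .$$
For $t\in\Gamma(R)$ we have $\phi(tx)=e^{itx}-1$. Thus $([x]-1)h=\sum_j\phi_j[jx]h$, and the claim follows.

(b) For $x\in J_z$, expand $x\mapsto e^{itx}$ or $x\mapsto[x]h$ about $z$ to degree $\ell$. All derivatives are bounded by $1$ in the first case, and by $\|h\|_1$ in the second, using Bernstein's inequality. Relative to these bounds, the polynomial terms contribute at most $\eta\sum_j1/j!\le3\eta$ per cell. The remainder is at most $|x-z|^{\ell+1}/\ell!\le\min(x^2,1)/\ell!$. □

### 5.2 The algorithm

Put $\Lambda=\ell^{19}$, $d=\ell^{20}/\delta$ and $\eta=\delta^3$. The algorithm tries every *template*, defined as follows.

A template starts with a scale $\tau$, an integer power of two in $[\delta,4TK+2]$. Divide all rewards by $\tau$. Let $\mathcal X$ be the set of sums of three differences of scaled reward values, so that $0\in\mathcal X$ and $|\mathcal X|\le N^6$. The rest of the template consists of:

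- a function $\sigma:\mathcal X\to\{\delta,2\delta,4\delta,\dots,1\}\cup\{4\}$ that changes value at most $d$ times along the ordered set $\mathcal X$;
- a family $\mathcal J$ of at most $d$ cells that meet $\mathcal X$;
- a set $\mathcal Y\subseteq\mathcal X$ of at most $d$ thresholds;
- a set $H$ of at most $d$ arcs, from distinct stages.

There are $(N\ell)^{O(d)}$ templates. Given one, put $\rho(x)=\sigma(x)\min(|x|,1)$. For each arc, let the *center* $c_e$ be a support point of $X_e$ minimizing $\mathbb E\rho(X_e-c_e)^2$. Put
$$Y_e=X_e-c_e,\qquad v_e=\mathbb E\rho(Y_e)^2,\qquad c(P)=\sum_{e\in P}c_e .$$
An arc is *light* if $v_e\le\delta$, and *heavy* otherwise. A route is *admissible* if its set of heavy arcs is exactly $H$.

Write the law of $Y_e$ as $1+D_e+G_e$, where
$$D_e=\sum_{x:\,\rho(x)\le1/4}\Pr(Y_e=x)([x]-1),\qquad G_e=\sum_{x:\,\rho(x)>1/4}\Pr(Y_e=x)([x]-1).$$
Define
$$L_e=D_e-\tfrac12D_e^2+\tfrac13D_e^3,\qquad M_e=D_eG_e .$$
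These measures, and $\nu_e$, are supported on $\mathcal X$. We have $\|D_e\|_1\le2$ and $\mathbb E\min(Y_e^2,1)\le v_e/\delta^2$. Markov's inequality and (1) give
$$\|G_e\|_1\le32v_e,\qquad\|M_e\|_1\le64v_e,\qquad w(L_e)+w(\nu_e)\le Cv_e/\delta^2.\tag{7}$$

The *signature* of a light arc consists of the following $O(d\ell)$ numbers.

- **(S1)** The number $v_e$, and the mass of $\nu_e$ outside $\bigcup\mathcal J$.
- **(S2)** The moments $\int_{J_z}(x-z)^jd\mu$, for $\mu\in\{\nu_e,L_e\}$, $J_z\in\mathcal J$ and $0\le j\le\ell$.
- **(S3)** The masses of $\mathbb R$, $(-\infty,y)$ and $(-\infty,y]$, for $y\in\mathcal Y$, under the positive and negative parts of $G_e$ and of $M_e$.

Each number lies in $[-7,7]$. Round it down to a multiple of $\eta/T$. The *rounded signature* of a route is the sum of these rounded vectors over its light arcs. If two routes have the same rounded signature, their unrounded sums differ by at most $\eta$ in each coordinate.

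> - **Input:** an MDP with deterministic transitions, and $\epsilon$.
> - **Output:** the list in Theorem 2.
> - **Algorithm:** Take the least sufficiently large $\ell$ with $\ell^{39}2^{-\ell}\le\epsilon$. For each template:
>   1. Compute the centers and signatures. Skip the template if $H$ contains a light arc.
>   2. At a stage containing an arc of $H$, keep only that arc. At other stages, keep only light arcs.
>   3. By forward dynamic programming, find for each vertex and each attainable rounded signature a partial route with the largest sum of centers.
>   4. Add the resulting complete routes to the list.

The sum of centers is maximized exactly and is never rounded. Each signature coordinate takes $O(T^2/\eta)$ values, and all numbers are rationals of length polynomial in $N$ and $\ell$. The total time is
$$(N/\delta)^{O(d\ell)}\le N^{O(\ell^{22}/\delta)}=N^{\tilde O(1/\epsilon)} .$$

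### 5.3 Correctness

*Proof of Theorem 2.* Fix a route $P^*$. We exhibit a template that produces a suitable route $P$.

**Step 1: the template.** Let $Z$ be independent of the rewards and uniform on $[0,1)$. Let $\tau$ be the least integer power of two such that some interval of length $\tau$ contains $X_{P^*}+Z$ with probability at least $\delta$. This variable has density at most $1$ and range of length at most $2TK+1$, so $\delta\le\tau\le4TK+2$.

Divide the rewards and $Z$ by $\tau$, and let $F_Z$ be the scaled law of $Z$. By minimality of $\tau$,
$$\delta\le Q(F_{P^*}F_Z)<2\delta.\tag{8}$$
Convolution does not increase $Q$, so (3) applies to $P^*$. From now on $\psi$, $\Gamma(R)$ and $|x|_R$ refer to $P^*$, and we write $|x|_*=|x|_{\ell^8}$.

Let $\sigma(x)$ be the least permitted value that is at least $|x|_*/\min(|x|,1)$. This ratio is constant for $0<|x|\le1$, and we use that constant at $x=0$. By Lemma 2(c), $\sigma$ changes value $O(\ell/\delta)\le d$ times. Moreover,
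$$|x|_*\le\rho(x)\le4|x|_*+\delta\min(|x|,1).\tag{9}$$
The choice of centers gives $v_e\le\int\rho^2d\nu_e$. By Lemma 2(a) with $R=\ell^8$ and Lemma 2(b) with $R=\ell$,
$$\sum_{e\in P^*}v_e\le C\ell^{18}\le\Lambda-1 .$$
Let $H$ be the set of heavy arcs of $P^*$. It has at most $\Lambda/\delta\le d$ elements.

Let $\mathcal J$ consist of the cells containing a point $x\in\mathcal X$ with $|x|_\ell\le1$. By Lemma 2(a,c),
$$|\mathcal J|\le C/\delta,\qquad\nu_{P^*}\big(\mathbb R\setminus\textstyle\bigcup\mathcal J\big)\le C\ell^4.\tag{10}$$
For every arc of the graph, (9) shows that each support point of $L_e$ has $|x|_\ell\le|x|_*\le3/4$. Hence $L_e$ is supported on $\bigcup\mathcal J$.

Finally, the sum of $|G_e|+|M_e|$ over the light arcs of $P^*$ has mass at most $96\Lambda$, by (7). Scan its atoms from left to right, placing a threshold whenever the mass since the last threshold exceeds $\delta$. This gives a set $\mathcal Y$ of at most $d$ points such that each component of $\mathbb R\setminus\mathcal Y$ has mass at most $\delta$.

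The route $P^*$ is admissible for this template. The algorithm therefore lists an admissible route $P$ with the same rounded signature and with $c(P)\ge c(P^*)$. By (S1), the sum of $v_e$ over the light arcs of either route is at most $\Lambda$.

Let $U$ and $U^*$ be the laws of $X_P-c(P)$ and $X_{P^*}-c(P^*)$. We will show that $\varphi U$ and $\varphi U^*$ are close.

**Step 2: a common set of frequencies.** The heavy arcs cancel in $\mu=\nu_P-\nu_{P^*}$. By (S2), (7) and Lemma 4(b), the part of $\mu$ on $\bigcup\mathcal J$ has transform of modulus at most
$$C\delta^2+C\Lambda/(\delta^2\ell!)\le\delta\tag{11}$$
on $[-1,1]$. The rest of $\mu$ has total variation at most $C\ell^4$, by (S1) and (10). Since $\psi_P(t)-\psi(t)=\hat\mu(0)-\hat\mu(t)$,
$$|\psi_P(t)-\psi(t)|\le\ell^5\qquad(|t|\le1).$$
It follows that $\Gamma(\ell)\subseteq\Gamma_P(\ell^3)$ and $\Gamma_P(2\ell^6)\subseteq\Gamma(3\ell^6)$. In particular, both routes are $\ell^3$-concentrated. By Lemma 3, both $\varphi U$ and $\varphi U^*$ are within $3\delta$ of $\mathcal B(\Gamma(3\ell^6))$.

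Take $\kappa$ from Lemma 2(d), for $P^*$ and $R=3\ell^6$. Convolution with $\kappa$ fixes that space and has norm at most $2$. So $h=\varphi\kappa$ satisfies
$$\|\varphi U-hU\|_1\le9\delta,\qquad\|\varphi U^*-hU^*\|_1\le9\delta.\tag{12}$$
Also $\|h\|_1\le2$, and $h$ belongs to $\mathcal B:=\mathcal B(\Gamma(\ell^8))$.

**Step 3: the logarithm.** Measures act on $\mathcal B$ as commuting operators, with $\|\mu\|_{\rm op}\le\|\mu\|_1$. Lemma 4(a), (9) and (7) give
$$\|D_e\|_{\rm op}\le C\,\mathbb E\rho(Y_e)\le C\sqrt{v_e},\qquad\|G_e\|_{\rm op}\le32v_e .$$
For a light arc these norms are small, so the logarithmic series converge. In operator norm,
$$\log(1+D_e+G_e)=L_e+G_e-M_e+O(v_e^2),\qquad\log(1+D_e)=L_e+O(v_e^2).$$

Let $L,G,M$ be the sums of $L_e,G_e,M_e$ over the light arcs of $P$. Define $L^*,G^*,M^*$ in the same way for $P^*$. The errors above sum to $O(\Lambda\delta)$ on either route. We also have three bounds:

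- Each $1+D_e$ is a probability measure, so the second expansion gives $\|e^L\|_{\rm op}\le2$.
- The measure $e^G$ is a compound Poisson probability law, so $\|e^G\|_{\rm op}\le1$.
- We have $\|M\|_{\rm op}\le C\sum v_e^{3/2}\le C\Lambda\sqrt\delta$, so $e^{-M}=1-M+O(\Lambda^2\delta)$.

Let $U_H$ be the law of $\sum_{e\in H}Y_e$. Exponentiating the first expansion gives
$$\big\|U-U_He^Le^G(1-M)\big\|_{\rm op}\le C\Lambda^2\delta.\tag{13}$$
All these statements hold for $P^*$ as well.

**Step 4: comparing the factors.** The measure $L-L^*$ is supported on $\bigcup\mathcal J$. By (S2), (7) and Lemma 4(b), its operator norm is at most $\delta$, as in (11). Hence
$$\|e^L-e^{L^*}\|_{\rm op}\le4\delta.\tag{14}$$

Take one of the four families of positive measures in (S3), and sum it over the light arcs of each route. The two sums agree within $\eta$ in total mass and on both sides of every threshold. For $P^*$, each component of $\mathbb R\setminus\mathcal Y$ has mass at most $\delta$. By monotonicity, their distribution functions differ everywhere by at most $\delta+\eta$. Therefore
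$$\|G-G^*\|_{\rm Kol}\le4\delta,\qquad\|M-M^*\|_{\rm Kol}\le4\delta .$$
In the identity
$$e^G-e^{G^*}=(G-G^*)\int_0^1e^{uG+(1-u)G^*}du,$$
the integral is a probability measure. So $\|e^G-e^{G^*}\|_{\rm Kol}\le4\delta$. Since $\|M\|_1\le64\Lambda$, the measure
$$\Xi=e^G(1-M)-e^{G^*}(1-M^*)=(e^G-e^{G^*})(1-M)+e^{G^*}(M^*-M)$$
satisfies $\|\Xi\|_{\rm Kol}\le C\Lambda\delta$.

By (13) and (14), the function $h(U-U^*)$ is within $C\Lambda^2\delta$ in $L^1$ of $(hU_He^{L^*})\,\Xi$. The factor in parentheses has $L^1$ norm at most $4$. Together with (1) and (12), this gives
$$\|\varphi(U-U^*)\|_{\rm Kol}\le C\Lambda^2\delta .$$

**Step 5: the exact target.** Apply (2) to $UF_Z$ and $U^*F_Z$. By (8),
$$\|UF_Z-U^*F_Z\|_{\rm Kol}\le C\Lambda^2\delta\le\ell^{39}\delta\le\epsilon .$$
Return to the original scale. Since $c(P)\ge c(P^*)$, for every $y$ we have
$$\Pr(X_P+Z\ge y)\ge\Pr(X_{P^*}+Z\ge y)-\epsilon .$$
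Take $y=\lceil V\rceil$. For an integer-valued $X$, the events $X+Z\ge y$ and $X\ge V$ coincide. This proves the theorem. □

## 6 Chance constrained MDPs

[Xu and Mannor, 2011] also maximize the expected reward subject to a lower bound on the success probability. For Markov policies the problem is as follows.

**Problem 2 (Chance constrained route).** *Given $V$ and $\alpha$, maximize $\mathbb EX_P$ over routes with $\Pr(X_P\ge V)\ge\alpha$.*

The instances of Theorem 1, with $\alpha=\alpha_0-\epsilon$, show that feasibility is NP-hard. Here $\alpha_0$ is computable in polynomial time, because $S$ is a sum of small integers. The same instances show that the lower bound of Theorem 1(b) still applies when the constraint may be missed by $\epsilon$.

**Theorem 3.** *Suppose Problem 2 is feasible, with optimal value $\mathrm{OPT}$, and let $\beta\in(0,1)$. In time $N^{\tilde O(1/\epsilon)}\mathrm{poly}(1/\beta)$, one can find a route $P$ with*
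$$\Pr(X_P\ge V)\ge\alpha-\epsilon,\qquad\mathbb EX_P\ge\mathrm{OPT}-\beta K .$$

*Proof.* Assume $K>0$, since otherwise all routes are equivalent. Run the algorithm with accuracy $\epsilon/3$, and add to the dynamic program the coordinate $\sum_e\lfloor T\,\mathbb EX_e/(\beta K)\rfloor$. This sum is over all arcs of the partial route, in the original scale. It takes $O(T^2/\beta)$ values.

Let $P^*$ be optimal. The proof of Theorem 2 gives a listed route with success probability at least $\alpha-\epsilon/3$. That route also matches $P^*$ in the new coordinate, so its expected reward is at least $\mathrm{OPT}-\beta K$.

Estimate the success probability of every listed route within $\epsilon/3$, by Lemma 1. Among those with estimate at least $\alpha-2\epsilon/3$, return one of largest expected reward. □

## 7 Conclusion and Discussions

We showed that with deterministic transitions, the best Markov policy for a probabilistic goal can be approximated within $\epsilon$ in time $N^{\tilde O(1/\epsilon)}$. The target is exact, and the finite reward distributions are arbitrary. Under ETH, only logarithmic factors can be removed from the exponent.

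The results also separate the policy sets computationally. Policies that observe the accumulated reward can be optimized in pseudo-polynomial time. Markov policies cannot unless P = NP, even with one state.

The algorithm is not practical as stated, and we have not tried to minimize the powers of $\log(1/\epsilon)$. We also leave open the case of random transitions on a fixed number of states. The remark in Section 4 needs many states, while Section 5 needs the stages to act as commuting operators, so neither argument settles it.
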